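\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rb}{rb}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Min}{Min}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Operator multipliers for convex set-valued functions: continuous selections and generic exact duality for tame data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Operator multipliers and generic exact duality}
\institute{}
\maketitle

\begin{abstract}
We study when duality recovers the value set of a convex set-valued problem exactly, with the correct boundary points. The c-conjugation of evenly convex functions can fail to do so on an open set of parameters, even for quadratic data, so we use linear operators as multipliers. Our basic result holds for every convex set in $\R^n\times\R^m$ and every continuous map from an open subset of $\R^n$ to $\R^m$: through a dense set of points of the graph there passes an affine graph whose intersection with the set does not have the point on its relative boundary. For semialgebraic or, more generally, o-minimal data, it has two consequences for all parameters outside a set of lower dimension. Feasible evenly convex problems whose closed relaxation has a closed value function satisfy exact strong duality, and in convex problems every efficient point, proper or not, has a multiplier matrix. For arbitrary data and the componentwise order, the first conclusion holds almost everywhere if and only if $n=1$ or $m=1$, and the second if and only if $n=1$ or $m\le2$. In all other dimensions they can fail at every parameter for $C^\infty$ convex objectives.
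\end{abstract}

\section{Introduction}\label{intro}

An intersection of open half-spaces is called \emph{evenly convex}, or e-convex. Fenchel \cite{Fe} introduced these sets in order to have a polarity that remembers which boundary points belong to a set. Their sections and projections were examined in \cite{KMZ}, and a conjugation for functions with e-convex epigraph, the c-conjugation, was found in \cite{MV}. Fajardo \cite{Fa} carried it over to set-valued functions. Hamel's conjugation \cite{Ha} sees only the closure of an epigraph, whereas the c-conjugation recovers a proper e-convex set-valued function with the correct boundary points in each value.

One would like to turn this into a duality theorem for optimization problems. Let $v(x)\subseteq\R^m$ be the set of objective vectors that can be reached or improved when a parameter, such as a right-hand side, has the value $x\in\R^n$. An \emph{exact} dual should return $v(x)$ itself, and so decide which optimal values are attained. The obstacle is that the graph of $v$ is a projection, and projections destroy even convexity. In Example~\ref{ex1}, a quadratic problem with two objectives and one strict linear inequality, the c-biconjugate of $v$ is too large on a whole half-line of strictly feasible parameters.

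Vector optimization has an older form of the same difficulty. In the conjugate duality of Tanino and Sawaragi \cite{TS}, strong duality amounts to every efficient point having a matrix of Lagrange multipliers. Separation provides such a matrix at properly efficient points, and the standard existence theorems assume proper efficiency or settle for weak efficiency; see \cite{SNT,BGW}. Other approaches enlarge the class of multipliers, to lexicographic ones \cite{ML} or to convex processes \cite{GM}.

In this paper we treat both questions with ordinary linear operators $T:\R^n\to\R^m$ as multipliers. Call a point \emph{regular} for a convex set $S\subseteq\R^n\times\R^m$ if it lies on the graph $L$ of an affine map $\R^n\to\R^m$ and is not on the relative boundary of $S\cap L$. Theorem~\ref{main} says that regular points are dense in the graph of every continuous map defined on an open set. Nothing but convexity is required of $S$. In particular, every continuous selection of efficient points has multipliers on a dense set of parameters.

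We then consider tame data, that is, data definable in an o-minimal structure. Theorem~\ref{tame} gives a single exceptional set of parameters, of dimension less than $n$, outside which \emph{all} efficient points have multipliers. It also gives generic exact strong duality for feasible e-convex problems, provided that the value function of the closed relaxation has a closed graph. Theorem~\ref{sharp} determines, for the componentwise order, the dimensions in which tameness can be dropped. Finally, Theorem~\ref{envelope} shows that the derivative of a $C^1$ selection of efficient points is a multiplier on a residual set. This last result holds in Banach spaces, for closed epigraphs and under a weak compactness assumption on the ordering cone.

The closest earlier results known to us concern one objective. Larman \cite{La} proved that almost every point of a convex surface avoids the relative boundaries of the proper faces. Generic nondegeneracy of scalar convex programs is derived from this in \cite{DL}, and is studied for semialgebraic data in \cite{BDL}. With several objectives a whole frontier must be handled at each parameter, and the direct analogue of Larman's theorem is false (Remark~\ref{remsharp}). We therefore use topological dimension in place of measure. The proof descends through faces, as in facial reduction \cite{BW}. The point is to choose each face so that the codimension of the graph drops, and for this we combine an estimate of Anderson and Klee \cite{AK} with a theorem of Va\u{\i}n\v{s}te\u{\i}n.

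The paper is organized as follows. Section~\ref{sec2} introduces the duals and reduces their exactness to regularity. Section~\ref{sec3} proves the density theorem, and Section~\ref{sec4} applies it to tame problems. Section~\ref{sec5} deals with arbitrary convex data, and Section~\ref{sec6} with differentiable selections.

\section{Preliminaries}\label{sec2}

Except in Section~\ref{sec6}, $X=\R^n$ and $Z=\R^m$, with $n,m\ge1$ unless stated otherwise, and $\pi:X\times Z\to X$ is the projection. The space $Z$ is ordered by a convex cone $K$ with $K\cap(-K)=\{0\}$. For $A\subseteq Z$, the set of minimal, or efficient, points is
$$\Min A=\{z\in A:(z-K)\cap A=\{z\}\}.$$

For a convex set $C$ we write $\ri C$ for its relative interior and $\rb C=\cl C\setminus\ri C$. Thus $\rb C=\emptyset$ when $C$ is empty or a point. We shall use three elementary facts.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
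\item If $p\in\ri C$ and $q\in C$, then $p=(1-\lambda)p'+\lambda q$ for some $p'\in C$ and $\lambda\in(0,1)$.
\item If $p\notin\rb C$ and $L$ is an affine subspace through $p$, then $p\notin\rb(C\cap L)$.
\item If $C$ is e-convex, $p'\in\cl C$, $q\in C$ and $\lambda\in(0,1)$, then $(1-\lambda)p'+\lambda q\in C$.
\end{enumerate}
The last one holds because it holds for open half-spaces. The smallest e-convex set containing $C$ is denoted by $\eco C$.

We use the notation of \cite{Fa}. For $f:X\to\mathcal P(Z)$ put $f_K(x)=f(x)+K$, $\dom f=\{x:f(x)\ne\emptyset\}$ and $\epi_Kf=\{(x,z):z\in f_K(x)\}$. The function is \emph{$K$-convex} or \emph{$K$-e-convex} if $\epi_Kf$ is convex or e-convex, respectively. The graph of the c-biconjugate $f^{cc'}$ of \cite{Fa} is an e-convex set containing $\epi_Kf$. We need no other property of it.

For $p=(x,z)$ and a linear map $T:X\to Z$, the set
$$L(p,T)=\{(x+h,z+Th):h\in X\}$$
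is called an \emph{affine graph} through $p$.

\begin{definition}
For $f:X\to\mathcal P(Z)$ and $T:X\to Z$ linear, let
$$f^\circ(T)=\bigcup_{x'\in X}\big(f_K(x')-Tx'\big),\qquad
f^{\circ\circ}(x)=\bigcap_T\big(Tx+f^\circ(T)\big).$$
We also use the localized version
$$f^\diamond(x)=\bigcap_{T,H}\ \bigcup_{x'\in H}\big(f_K(x')+T(x-x')\big),$$
where $H$ runs over the open half-spaces of $X$ containing $x$. If $z\in\Min f_K(x)$, a \emph{multiplier} at $(x,z)$ is a linear map $T$ such that $z-Tx\in\Min f^\circ(T)$.
\end{definition}

Multipliers are the subgradients of \cite{TS}. No sign condition is imposed on them, and no closure or hull is taken in these formulas. Weak duality is the obvious inclusion
$$f_K(x)\subseteq f^\diamond(x)\subseteq f^{\circ\circ}(x).$$
Moreover, $z\notin f^{\circ\circ}(x)$ if and only if some affine graph through $(x,z)$ misses $\epi_Kf$.

\begin{remark}\label{rankone}
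If $x\in\dom f$ and $p=(x,z)\notin\eco(\epi_Kf)$, then $z\notin f^{\circ\circ}(x)$. Indeed, some linear functional $(x^*,z^*)$ is strictly smaller at each point of $\epi_Kf$ than at $p$. Since $x\in\dom f$, we have $z^*\ne0$. So there is $T$, of rank at most one, with $\langle Th,z^*\rangle=-\langle h,x^*\rangle$ for all $h$. The functional is constant on $L(p,T)$, which therefore misses $\epi_Kf$. Hence $f^{\circ\circ}(x)\subseteq f^{cc'}(x)$ on $\dom f$.
\end{remark}

A parametric problem is given by a function $\Phi:\R^k\times X\to\mathcal P(Z)$ of a decision $y$ and a parameter $x$. Its \emph{value function} is
$$v(x)=\bigcup_{y\in\R^k}\big(\Phi(y,x)+K\big),$$
and $v^{\circ\circ}(x)$ is its dual value. We denote by $E$ and $\bar E$ the projections to $X\times Z$ of $\epi_K\Phi$ and of $\cl(\epi_K\Phi)$. Thus $E=\epi_Kv$, and $\bar E$ is the graph of the value function of the closed relaxation. The set $\bar E$ is closed, for instance, if $y$ is bounded on every subset of $\epi_K\Phi$ on which $(x,z)$ is bounded.

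\begin{example}\label{ex1}
Let $K=\R^2_+$ and consider the problem
$$\text{minimize }(y_1,\ y_1^2+y_2^2)\quad\text{subject to }y_1+y_2>x.$$
Here, and in later examples, $\Phi(y,x)$ consists of the objective vector if $y$ is feasible and is empty otherwise. This $\Phi$ is $K$-e-convex, and $\bar E$ is closed. Fix $x<0$, and let $z=(x,x^2)$ and $p=(x,z)$. If the objective vector of $y$ is componentwise at most $z'$, then
\begin{equation}\label{eqex}
-2xz_1'+z_2'\ \ge\ (y_1-x)^2+y_2^2-x^2.
\end{equation}
The left side equals $-x^2$ at $z'=z$, and $y=(x,0)$ is not feasible. So $z\notin\eco v(x)$.

For $t>0$, the decisions $(x,0)$ and $(x,2t)$ show that $(x-t,z)$ and $(x+t,z+(0,4t^2))$ belong to $E$. A functional $(x^*,z^*)$ that is strictly smaller on $E$ than at $p$ would satisfy both $x^*>0$ and $x^*\le0$. Therefore $z\in v^{cc'}(x)$, and the c-biconjugate leaves a gap at every $x<0$.

Now let $Th=(h,2xh)$. If $(x+h,z+Th)\in E$, then \eqref{eqex} forces $y=(x,0)$. The first objective gives $h\ge0$, while the constraint gives $h<0$. Hence $L(p,T)$ misses $E$, and $z\notin v^{\circ\circ}(x)$.
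\end{example}

\begin{definition}
A point $p\in X\times Z$ is \emph{regular} for a convex set $S\subseteq X\times Z$ if $p\notin\rb(S\cap L)$ for some affine graph $L$ through $p$.
\end{definition}

\begin{proposition}\label{reg}
Let $p=(x,z)$, let $f$ be $K$-convex and let $\Phi$ be $K$-e-convex.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $p$ is regular for $\epi_Kf$ and $z\notin f_K(x)$, then $z\notin f^\diamond(x)$.
\item If $p$ is regular for $\epi_Kf$ and $z\in\Min f_K(x)$, then $f$ has a multiplier at $p$.
\item If $\bar E$ is closed, $p$ is regular for $\bar E$, $x\in\dom v$ and $z\notin v(x)$, then $z\notin v^{\circ\circ}(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case let $L=L(p,T)$ be given by regularity. Put $S=\epi_Kf$.

$(i)$ Since $p\notin S$, we have $p\notin\cl(S\cap L)$. As $\pi$ maps $L$ homeomorphically onto $X$, the point $x$ is outside the closure of the convex set $\pi(S\cap L)$. Choose an open half-space $H$ that contains $x$ and misses this set. Then $z\notin f_K(x')+T(x-x')$ for all $x'\in H$.

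$(ii)$ Now $p\in\ri(S\cap L)$. If $T$ is not a multiplier, there are $q\in L$ and $\kappa\in K\setminus\{0\}$ with $q-(0,\kappa)\in S$. Then $q\in S\cap L$, and (C1) gives $p=(1-\lambda)p'+\lambda q$ with $p'\in S$. By convexity $p-\lambda(0,\kappa)\in S$, which contradicts the minimality of $z$.

$(iii)$ If $p\notin\bar E$, Remark~\ref{rankone} applies, because the closed convex set $\bar E$ contains $\eco E$. Otherwise $p\in\ri(\bar E\cap L)$. Suppose that $q\in E\cap L$, and write $p=(1-\lambda)p'+\lambda q$ with $p'\in\bar E$ and $\lambda\in(0,1)$. Lift $p'$ to $\cl(\epi_K\Phi)$ and $q$ to $\epi_K\Phi$. By (C3) the same combination of the lifts is in $\epi_K\Phi$. Thus $p\in E$, a contradiction. So $L$ misses $E$.\qed
\end{proof}

From now on $\dim$ is the topological dimension, with $\dim\emptyset=-1$. It is monotone under inclusion and has the usual value on convex sets and on the definable sets of Section~\ref{sec4}. We need the following results; see \cite{HW} for the first two and \cite[Sect.~4.3]{En} for the third.
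\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item A compact metric space has dimension less than $d$ if and only if, for every $\delta>0$, it has a finite open (equivalently, closed) cover by sets of diameter less than $\delta$, no $d+1$ of which have a common point.
\item A subset of $\R^d$ has dimension $d$ if and only if it has interior points. The dimension of a subset of $\R^d$ does not exceed its Hausdorff dimension.
\item (Va\u{\i}n\v{s}te\u{\i}n) Let $\varphi:M\to W$ be a continuous map of compact metric spaces and let $d\ge0$. If
$$\dim\{w\in W:\dim\varphi^{-1}(w)\ge i\}\le d-1-i\qquad(i=0,\dots,d),$$
then $\dim M\le d-1$.
\end{enumerate}

\section{Finding regular points on continuous graphs}\label{sec3}

Let $D\subseteq\R^a$ be a convex body, that is, a compact convex set with interior points. For a unit vector $u$, let $D_u$ be the face on which $\langle\cdot,u\rangle$ attains its maximum over $D$. If $P_D$ is the nearest point map, then
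$$\nu(w)=\frac{w-P_Dw}{\|w-P_Dw\|}\qquad(w\notin D)$$
is an outer normal at $P_Dw$, and $\nu$ is locally Lipschitz. The first lemma is a weak form of the theorem of Anderson and Klee \cite{AK}. We recall the short argument.

\begin{lemma}\label{AK}
For $0\le r\le a$, the set of unit vectors $u$ with $\dim D_u\ge r$ has dimension at most $a-1-r$.
\end{lemma}
\begin{proof}
For $r=a$ the set is empty. Let $r<a$ and $\dim D_u\ge r$. The convex set $\{p+tu:p\in D_u,\ t>0\}$ has dimension at least $r+1$, so it contains a point $w$ with $r+1$ rational coordinates. At this point $\nu(w)=u$. Hence the set in question is covered by countably many sets $\nu(F\setminus D)$, with $F$ an affine subspace of dimension $a-1-r$. Its Hausdorff dimension is at most $a-1-r$, and (D2) applies.\qed
\end{proof}

The next lemma is the main step. A compact subset of the boundary has smaller codimension in some face than it has in the body.

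\begin{lemma}\label{codim}
Let $M$ be a nonempty compact subset of the boundary of a convex body $D\subseteq\R^a$. There is a unit vector $u$ such that $M\cap D_u\ne\emptyset$ and
$$\dim D_u-\dim(M\cap D_u)\le a-\dim M-1.$$
\end{lemma}
\begin{proof}
Let $d=\dim M$, assume that $0$ is interior to $D$, and consider the nonempty compact set
$$\widetilde M=\{(p,u):\|u\|=1,\ p\in M\cap D_u\}.$$
We first show that $\dim\widetilde M\ge d$. For $\varepsilon>0$ define a continuous map on $M$ by
$$j_\varepsilon(p)=\big(p,\nu((1+\varepsilon)p)\big).$$
Its second component is an outer normal at a point within $\varepsilon\|p\|$ of $p$. Limits of outer normals are outer normals. So, by compactness, any given neighbourhood of $\widetilde M$ contains $j_\varepsilon(M)$ when $\varepsilon$ is small.

Suppose that $\dim\widetilde M<d$, and let $\delta>0$. Take a closed cover of $\widetilde M$ as in (D1). Enlarge its members slightly to open subsets of $\R^a\times\R^a$, still of diameter less than $\delta$ and with no $d+1$ of them meeting. These sets cover $j_\varepsilon(M)$ for small $\varepsilon$. Their preimages form an open cover of $M$ with the same two properties, since the first component of $j_\varepsilon$ is the identity. By (D1), $\dim M<d$, a contradiction.

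Now let $\varphi(p,u)=u$ on $\widetilde M$. The fibre over $u$ is a copy of $M\cap D_u$. If the lemma were false, then for $0\le i\le d$ the inequality $\dim\varphi^{-1}(u)\ge i$ would imply $\dim D_u\ge a-d+i$. By Lemma~\ref{AK}, such vectors $u$ form a set of dimension at most $d-1-i$. Then (D3) would give $\dim\widetilde M\le d-1$.\qed
\end{proof}

\begin{lemma}\label{descent}
Let $m\ge0$, let $S\subseteq\R^n\times\R^m$ be convex, and let $M\subseteq\R^n\times\R^m$ be a nonempty compact set on which $\pi$ is injective. If $\dim S-\dim M\le m$, then some point of $M$ is regular for $S$.
\end{lemma}
\begin{proof}
We use induction on $m$. By (C2), every point outside $\rb S$ is regular, so we may assume that $M\subseteq\rb S$. Then $\dim M<\dim S$ by (D2). For $m=0$ this contradicts the hypothesis, which settles that case. Let $m\ge1$ and $A=\aff S$. Call a hyperplane of $X\times Z$ \emph{nonvertical} if $\pi$ maps it onto $X$.

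We claim that, after shrinking $M$ without losing the hypotheses, the following holds:
\begin{quote}
$(*)$ every hyperplane $H$ of $A$ that supports $\cl S$ at a point of $M$ is of the form $V\cap A$, with $V$ a nonvertical hyperplane.
\end{quote}

Suppose first that $\{0\}\times Z$ is not contained in the direction space of $A$. Then some affine function $\ell_0$ vanishes on $A$ and depends on $z$. Take an affine function $\ell$ on $X\times Z$ whose zero set in $A$ is $H$. One of $\ell$ and $\ell+\ell_0$ depends on $z$, and its zero set is the required $V$.

In the other case $A=A'\times Z$, where $A'=\pi(A)$. The set $\pi(M)\subseteq A'$ is homeomorphic to $M$, and $\dim M\ge\dim S-m=\dim A'$. By (D2), $\pi(M)$ has interior points relative to $A'$. Since $\pi(M)\subseteq\cl\pi(S)$, these points lie in $\ri\pi(S)$. Choose a closed ball $B$ of $A'$ inside $\pi(M)\cap\ri\pi(S)$, with $B=A'$ if $A'$ is a point. Replace $M$ by $M\cap\pi^{-1}(B)$, which has dimension $\dim A'$. A nonconstant affine function on $A$ that supports $\cl S$ at a point of the new $M$ must depend on $z$, since otherwise it would support $\pi(S)$ at a relative interior point. Any affine extension of it defines a nonvertical $V$. This proves the claim.

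Apply Lemma~\ref{codim} in $A$ to the intersection of $\cl S$ with a closed ball containing $M$ in its interior. This truncation changes neither the supporting hyperplanes at points of $M$ nor the dimensions of the faces they cut out. We obtain a supporting hyperplane $H$ of $\cl S$ in $A$ such that $M\cap H\ne\emptyset$ and
$$\dim(S\cap H)-\dim(M\cap H)\le\dim S-\dim M-1\le m-1.$$
Take $V$ as in $(*)$, so that $S\cap V=S\cap H$. Deleting a suitable coordinate of $z$ is an affine bijection from $V$ onto $\R^n\times\R^{m-1}$. It commutes with $\pi$, and it matches the affine graphs contained in $V$ with those of $\R^n\times\R^{m-1}$. By the induction hypothesis there are $p\in M\cap H$ and an affine graph $L\subseteq V$ through $p$ with $p\notin\rb(S\cap V\cap L)$. Since $S\cap V\cap L=S\cap L$, the point $p$ is regular for $S$.\qed
\end{proof}

\begin{theorem}\label{main}
Let $S\subseteq\R^n\times\R^m$ be any convex set, let $U\subseteq\R^n$ be open, and let $z:U\to\R^m$ be continuous. Then $(x,z(x))$ is regular for $S$ for all $x$ in a dense subset of $U$.
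\end{theorem}
\begin{proof}
Let $M$ be the graph of $z$ over an arbitrary closed ball of positive radius in $U$. Then $\dim M=n$ and $\dim S\le n+m$, so Lemma~\ref{descent} applies.\qed
\end{proof}

Together with Proposition~\ref{reg}, this gives the following.

\begin{corollary}\label{corsel}
Let $z:U\to\R^m$ be continuous on an open set $U\subseteq\R^n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $f$ is $K$-convex and $z(x)\in\Min f_K(x)$ on $U$, then $f$ has a multiplier at $(x,z(x))$ for a dense set of $x\in U$.
\item If $\Phi$ is $K$-e-convex, $\bar E$ is closed, $U\subseteq\dom v$ and $z(x)\notin v(x)$ on $U$, then $z(x)\notin v^{\circ\circ}(x)$ for a dense set of $x\in U$.
\end{enumerate}
\end{corollary}

\section{Dualizing tame problems}\label{sec4}

Fix an o-minimal structure on the real field \cite{vdD,DM}, and call its sets \emph{definable}. The semialgebraic sets form such a structure. A larger one contains the exponential function and the restrictions of real analytic functions to compact boxes. We use these standard properties:
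\begin{itemize}
\item a set described by a first-order formula in definable sets is definable;
\item a definable family of nonempty sets has a definable selection;
\item a definable map on a nonempty open set is continuous on some open ball;
\item if a definable subset of $\R^n$ has empty interior, then its closure has dimension less than $n$ and Lebesgue measure zero.
\end{itemize}

\begin{lemma}\label{tamereg}
For every definable convex set $S\subseteq X\times Z$ there is a closed definable set $N\subseteq X$, with $\dim N<n$, such that every point $(x,z)$ with $x\notin N$ is regular for $S$.
\end{lemma}
\begin{proof}
Membership in the closure and in the relative interior of $S\cap L(p,T)$ are first-order conditions on $(p,T)$. So the set of nonregular points is definable, and so is its projection $N_0\subseteq X$. Choose a definable map $z$ on $N_0$ such that $(x,z(x))$ is never regular. If $N_0$ had interior points, $z$ would be continuous on an open ball, contrary to Theorem~\ref{main}. Take $N=\cl N_0$.\qed
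\end{proof}

\begin{theorem}\label{tame}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\Phi:\R^k\times X\to\mathcal P(Z)$ be $K$-e-convex, with $\bar E$ closed and definable. There is a closed definable set $N$ with $\dim N<n$, depending only on $\bar E$, such that for all $x\in\dom v\setminus N$,
$$\bigcup_y\big(\Phi(y,x)+K\big)=\bigcap_T\ \bigcup_{y,x'}\big(\Phi(y,x')+K+T(x-x')\big).$$
\item Let $f:X\to\mathcal P(Z)$ be $K$-convex, with $\epi_Kf$ definable. There is a closed definable set $N$ with $\dim N<n$ such that, for all $x\notin N$, we have $f_K(x)=f^\diamond(x)$, and $f$ has a multiplier at $(x,z)$ for every $z\in\Min f_K(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The formula in $(i)$ says that $v(x)=v^{\circ\circ}(x)$. Apply Lemma~\ref{tamereg} to $\bar E$ in $(i)$ and to $\epi_Kf$ in $(ii)$. Then use Proposition~\ref{reg} and weak duality.\qed
\end{proof}

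In $(i)$ only the closed relaxation has to be tame, and the family of strict inequalities may be arbitrary. In $(ii)$ there is no closedness assumption. For ordinary multiobjective programs, $(ii)$ takes the following form.

\begin{corollary}
Let $C\subseteq\R^k$ be convex and definable, let $F:C\to\R^m$ be definable with convex components, and let $A:\R^k\to\R^n$ be linear. For all $x$ outside a closed definable set of dimension less than $n$, the following holds. A point $\bar y\in C$ with $A\bar y=x$ is Pareto optimal for $F$ on $\{y\in C:Ay=x\}$ if and only if, for some $m\times n$ matrix $T$, it is Pareto optimal for $y\mapsto F(y)+T(x-Ay)$ on $C$.
\end{corollary}
\begin{proof}
Sufficiency is clear. For necessity, apply Theorem~\ref{tame}$(ii)$ with $K=\R^m_+$ and $f(x)=\{F(y):y\in C,\ Ay=x\}$.\qed
\end{proof}

\begin{remark}
Both restrictions in Theorem~\ref{tame}$(i)$ are needed, even for $n=m=1$ and $K=\R_+$.

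If we minimize $y^2$ subject to $y>x$, then $v(x)=[0,\infty)$ for $x<0$ and $v(x)=(x^2,\infty)$ for $x\ge0$. Every affine graph through $(0,0)$ meets $E$. So $N$ can contain interior points of $\dom v$.

If we minimize $y_2$ subject to $y\in\R^2_+$ and $x\le\sqrt{y_1y_2}$, then $v(x)=[0,\infty)$ for $x\le0$ and $v(x)=(0,\infty)$ for $x>0$. Here $\bar E=E$ is not closed, and $0\in v^{\circ\circ}(x)\setminus v(x)$ for all $x>0$. This is why $(ii)$ uses $f^\diamond$.
\end{remark}

\section{Dropping tameness}\label{sec5}

We begin with the two situations in which convexity is enough.

\begin{lemma}\label{n1}
Let $S\subseteq\R\times\R^m$ be convex. For all but countably many $x$, every point $(x,z)$ is regular for $S$.
\end{lemma}
\begin{proof}
The affine graphs are now the lines on which $\pi$ is not constant. We prove the following by induction on $\dim V$. Let $V$ be an affine subspace on which $\pi$ is not constant, and let $S\subseteq V$ be convex. Then for every $p\in V$, with $\pi(p)$ outside a countable set, some affine graph $L\subseteq V$ through $p$ has $p\notin\rb(S\cap L)$.

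Suppose that $\dim S<\dim V$. A vector space is not the union of two proper subspaces, so we can choose $L$ meeting $\aff S$ in at most one point. In this case there are no exceptions.

Suppose that $\dim S=\dim V$. By (C2) we need only consider $p\in\rb S$. Let $H$ be a hyperplane of $V$ supporting $\cl S$ at $p$. If $\pi$ is constant on $H$, as always happens when $\dim V=1$, then $\pi(p)$ is an endpoint of $\pi(S)$. Otherwise apply the induction hypothesis to $S\cap H\subseteq H$. Exceptions arise only if $\dim(S\cap H)=\dim H$. There are at most countably many such $H$, because the sets $\ri(S\cap H)$ are disjoint nonempty open subsets of $\rb S$.\qed
\end{proof}

Larman's theorem \cite{La} (see also \cite{DL}) states that, for a convex body in $\R^{n+1}$, the union of the relative boundaries of its proper exposed faces has $n$-dimensional Hausdorff measure zero.

\begin{lemma}\label{m1}
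Let $S\subseteq\R^n\times\R$ be convex and $\sigma$-compact, with $S+(\{0\}\times\R_+)=S$. For almost every $x$, each hyperplane $H$ that supports $S$ at a point $p=(x,z)\in S$ is an affine graph and satisfies $p\in\ri(S\cap H)$.
\end{lemma}
\begin{proof}
We may assume that $\pi(S)$, and hence $S$, has interior points. Write $S$ as an increasing union of convex bodies $S_i$. Discard the boundary of $\pi(S)$ and the projections of the null sets given by Larman's theorem for the $S_i$. For the remaining $x$, the hyperplane $H$ is nonvertical, and $p\in\ri(S_i\cap H)$ whenever $p\in S_i$. For large $i$ the sets $S_i\cap H$ and $S\cap H$ have the same affine hull, and the claim follows.\qed
\end{proof}

The counterexamples come from one smooth function. Its faces follow a space-filling curve, so that a degenerate point lies over every parameter.

\begin{lemma}\label{peano}
Let $c:[1,\infty)\to\R^2$ be a continuous surjection with $\|c(s)\|\le s$. There is a convex $C^\infty$ function $g(x,r,s)\ge s^2$ on $\R^2\times\R\times\R$ with the following properties whenever $x=c(s_0)$.
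\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The inequalities $s\ge s_0$ and $g(x,r,s)\le s_0^2$ hold if and only if $(r,s)=(0,s_0)$.
\item For all linear forms $T_1,T_2,T_3$ on $\R^2$ there are $h,r,s$ such that
$$-s=-s_0+T_1h,\qquad g(x+h,r,s)\le s_0^2+T_2h,\qquad -1\le r<\min\{0,T_3h\}.$$
\end{enumerate}
\end{lemma}
Such a curve $c$ exists: on $[j,j+1]$ use a Peano loop based at $0$ that fills the disc of radius $j$.
\begin{proof}
Write $t_+=\max\{t,0\}$, and consider the compact convex set
$$P=\{(a,b,r)\in\R^3:\ b\ge(a+r^2)_+^2,\ \|(a,b,r)\|\le1\}$$
and the closed set
$$G=\{(x,r,s):\ s\ge1,\ (x-c(s),r)\in P\}.$$
We construct $g$ so that $g-s^2$ is nonnegative and vanishes exactly on $G$.

Put $w=(x,r)$ and let $(w_0,\sigma)\notin G$. The section of $G$ at $s=\sigma$ is compact and convex, possibly empty. So there is an affine function $\ell(w)$ that is positive at $w_0$ and negative on this section. By compactness it is negative on all nearby sections. On $G$ it grows at most linearly in $s$. Hence, for large $\mu>0$, the function
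$$\psi(w,s)=\ell(w)-\mu(s-\sigma)^2$$
is nonpositive on $G$ and positive at $(w_0,\sigma)$. Countably many such functions $\psi_i$, with constants $\mu_i$, suffice to cover the complement of $G$ by the sets $\{\psi_i>0\}$.

Take a convex $C^\infty$ function $\theta$ on $\R$, with $0\le\theta'\le1$, that vanishes exactly on $(-\infty,0]$. Define
$$g=s^2+\sum_i\delta_i\,\theta\circ\psi_i.$$
Here $\delta_i>0$ is so small that $\delta_i\mu_i\le2^{-i}$ and that the $i$th term has $C^i$ norm at most $2^{-i}$ on the ball of radius $i$. Then $g$ is $C^\infty$ and $g-s^2$ has the required zero set. The Hessian of $\theta\circ\psi_i$ is at least $-2\mu_i\,ds^2$, and that of $s^2$ is $2\,ds^2$. So $g$ is convex.

$(i)$ Since $g\ge s^2$ and $s_0>0$, the two inequalities mean that $s=s_0$ and $(0,0,r)\in P$. The latter holds only for $r=0$.

$(ii)$ The function $g-s^2$ has a minimum at $(x,0,s_0)$, so the differential of $g$ there is $2s_0\,ds$. For a vector $e\in\R^2$ chosen below, take $\beta>|T_3e|$ and, for small $t>0$,
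$$h=te,\qquad r=-\beta t,\qquad s=s_0-tT_1e.$$
The first and third requirements hold. If $2s_0T_1+T_2\ne0$, choose $e$ with $(2s_0T_1+T_2)e>0$. Then
$$g(x+h,r,s)=s_0^2-2s_0tT_1e+o(t)\le s_0^2+tT_2e.$$
Otherwise choose $e=(a,b)\ne0$ with $T_1e=0$, so that also $T_2e=0$. Changing its sign if necessary, we have either $b>0$, or $b=0$ and $a<0$. In both cases $tb\ge(ta+\beta^2t^2)_+^2$ for small $t$. Thus $(x+h,r,s_0)\in G$, and $g(x+h,r,s)=s_0^2$.\qed
\end{proof}

\begin{theorem}\label{sharp}
Let $K=\R^m_+$. Consider the following assertions about functions $\Phi:\R^k\times\R^n\to\mathcal P(\R^m)$, where $k$ is arbitrary.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item Whenever $\Phi$ is $K$-e-convex and $\bar E$ is closed, $v(x)=v^{\circ\circ}(x)$ for almost every $x\in\dom v$.
\item Whenever $\epi_K\Phi$ is closed and convex, for almost every $x$ the function $v$ has a multiplier at $(x,z)$ for all $z\in\Min v(x)$.
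\end{enumerate}
Then (A) holds if and only if $n=1$ or $m=1$, and (B) holds if and only if $n=1$ or $m\le2$. In each remaining case the conclusion fails at every $x\in\R^n$ for a problem with convex $C^\infty$ objectives.
\end{theorem}
\begin{proof}
\emph{Positive cases.} For $n=1$, use Lemma~\ref{n1} and Proposition~\ref{reg}. For $m=1$, apply Lemma~\ref{m1} to $\bar E$ in (A). In (B) apply it to $E$, which is $\sigma$-compact as a projection of a closed set. With (C2), this gives the regularity needed in Proposition~\ref{reg}.

It remains to prove (B) for $m=2$. Let $S_1$ and $S_2$ be the images of $E$ under $(x,z)\mapsto(x,z_1)$ and $(x,z)\mapsto(x,z_2)$. Let $x$ be interior to $\dom v$ and outside the exceptional sets of Lemma~\ref{m1} for $S_1$ and $S_2$. This covers almost every $x\in\dom v$.

If $z\in\Min v(x)$, then $(x,z)$ is a boundary point of $E$. So it minimizes over $E$ a nonzero functional $\langle z',u\rangle-\langle x',x^*\rangle$. We have $u\in\R^2_+$, and $u\ne0$ because $x$ is interior to $\dom v$. If both entries of $u$ are positive, any $T$ with $\langle Th,u\rangle=\langle h,x^*\rangle$ for all $h$ is a multiplier.

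Otherwise we may assume that $u=(1,0)$. Put $T_1=x^*$ and $\alpha(x')=z_1+T_1(x'-x)$. The graph of $\alpha$ supports $S_1$ at $(x,z_1)$. By Lemma~\ref{m1}, $x$ is in the relative interior of $C=\{x':(x',\alpha(x'))\in S_1\}$. The function
$$\chi(x')=\inf\{t:(x',\alpha(x'),t)\in E\}\qquad(x'\in C)$$
is convex, and $\chi(x)=z_2$ by minimality. Hence it has a subgradient $T_2$ at $x$. Let $T=(T_1,T_2)$, and suppose that $(x',z')\in E$ and $z'\le z+T(x'-x)$ componentwise. The support inequality gives $z'_1=\alpha(x')$. Then $z_2'\ge\chi(x')\ge z_2+T_2(x'-x)$. So equality holds in both components, and $T$ is a multiplier.

\emph{Negative cases.} Let $n=2$ and take $g$ from Lemma~\ref{peano}. Any $x\in\R^2$ can be written as $c(s_0)$.

For (A) with $m=2$, minimize $(-s,g(x,r,s))$ over $(r,s)$ subject to $-1\le r<0$. The set $\epi_K\Phi$ is the intersection of a closed convex set with an open half-space, so it is e-convex. The set $\bar E$ is closed because $g\ge s^2$. By Lemma~\ref{peano}$(i)$, the point $z=(-s_0,s_0^2)$ is not in $v(x)$. By $(ii)$, every affine graph through $(x,z)$ meets $E$. Hence $z\in v^{\circ\circ}(x)\setminus v(x)$.

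For (B) with $m=3$, minimize $(-s,g(x,r,s),r)$ over $(r,s)\in\R^2$. By $(i)$, $z=(-s_0,s_0^2,0)$ belongs to $\Min v(x)$. By $(ii)$, no $T=(T_1,T_2,T_3)$ is a multiplier at $(x,z)$.

For larger $n$, let the data be independent of the additional parameters. For larger $m$, add free decision variables $\sigma_j$, use each of them as a new objective, and replace $g$ by $g-\sum_j\sigma_j$. Extend $z$ by zeros. An objective vector below $z$ has all $\sigma_j\le0$ and $g\le s_0^2+\sum_j\sigma_j$. By $(i)$, this forces $(r,s)=(0,s_0)$ and all $\sigma_j=0$. Given $T$ with additional rows $T'_j$, apply $(ii)$ with $T_2+\sum_jT_j'$ in place of $T_2$, and take $\sigma_j=T'_jh$. Finally, $\bar E$ remains closed in (A), since upper bounds on the objectives still bound all the decision variables. So both counterexamples persist.\qed
\end{proof}

\begin{remark}\label{remsharp}
The three-objective example also shows the limits of Theorem~\ref{main}. The function $s(x)=\min c^{-1}(x)$ is lower semicontinuous. So $z(x)=(-s(x),s(x)^2,0)$ is a selection of efficient points of the first Baire class that has no multiplier anywhere. Thus continuity cannot be relaxed to the first Baire class.

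Nor can density be replaced by full measure. Choose $c$ so that it maps $[1,2]$ injectively onto an arc of positive area. Let $s:\R^2\to[1,2]$ be a continuous extension of the inverse map. The same formula now defines a continuous map $z$, and $(x,z(x))$ is not regular for $E$ at any point $x$ of the arc.
\end{remark}

\section{Identifying multipliers with derivatives}\label{sec6}

In scalar convex programming, the derivative of the optimal value is a Lagrange multiplier. We end with a version of this fact for efficient points that may be improper. Here $X$ and $Z$ are Banach spaces, multipliers are bounded operators, and $K$ may have empty interior. The proof uses a maximal element argument of Bishop--Phelps type \cite{BP}.

\begin{theorem}\label{envelope}
Assume that $K\setminus\{0\}$ is a countable union of weakly compact convex sets. Let $f:X\to\mathcal P(Z)$ have a closed convex $K$-epigraph. Let $z:U\to Z$ be continuously Fr\'echet differentiable on an open set $U\subseteq X$, with $z(x)\in\Min f_K(x)$ for all $x\in U$. Then $z'(x)$ is a multiplier at $(x,z(x))$ for all $x$ in a residual subset of $U$.
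\end{theorem}

The assumption on $K$ holds for every closed pointed convex cone in a separable reflexive space: cover $K\setminus\{0\}$ by countably many closed balls that miss $0$.

\begin{proof}
Give $X\times Z$ the sum norm. Write $S=\epi_Kf$, $p(x)=(x,z(x))$, $L_x=L(p(x),z'(x))$ and $K\setminus\{0\}=\bigcup_iK_i$. If $z'(x)$ is not a multiplier, then $L_x$ meets one of the countably many bounded convex sets
$$Q=\{q\in S:\|q\|\le j\}+(\{0\}\times K_i).$$
It is enough to show that $\{x:L_x\cap Q\ne\emptyset\}$ is nowhere dense for each of them.

Suppose that this set is dense in a closed ball $B\subseteq U$ with centre $x_0$ and radius $\rho>0$. Fix $\varepsilon>0$. Since $Q$ is bounded and $z,z'$ are continuous, for every $x\in B$ there is $q=(\xi,\zeta)\in Q$ with
\begin{equation}\label{near}
\|\zeta-z(x)-z'(x)(\xi-x)\|<\varepsilon.
\end{equation}
Choose $R>0$ with $\|\xi-x\|\le R$ for all $(\xi,\zeta)\in Q$ and $x\in B$, and put $\tau=\rho/R$. Let $W$ be the set of pairs $(t,x)\in[0,\tau]\times B$ such that
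$$\|x-x_0\|\le Rt,\qquad\dist\big((1+t)p(x_0)-p(x),\,tQ\big)\le\varepsilon t.$$
It is closed and contains $(0,x_0)$. Order it by $(t,x)\preceq(\tilde t,\tilde x)$ if $\|\tilde x-x\|\le R(\tilde t-t)$. Every nonempty chain is a Cauchy net, and its limit is an upper bound. So $W$ has a maximal element $(t,x)$.

Suppose that $t<\tau$. Take $q$ as in \eqref{near} and, for small $\delta>0$, put
$$\tilde x=x-\delta(\xi-x),\qquad\tilde t=(1+\delta)t+\delta.$$
By \eqref{near} and differentiability, $\|(1+\delta)p(x)-p(\tilde x)-\delta q\|\le\varepsilon\delta$. Moreover,
$$(1+\tilde t)p(x_0)-p(\tilde x)=(1+\delta)\big[(1+t)p(x_0)-p(x)\big]+\big[(1+\delta)p(x)-p(\tilde x)\big].$$
The distance from this point to $(1+\delta)tQ+\delta q\subseteq\tilde tQ$ is at most $\varepsilon\tilde t$. Also $\|\tilde x-x\|\le R(\tilde t-t)$. Thus $(\tilde t,\tilde x)$ is a strictly larger element of $W$, a contradiction.

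Hence $t=\tau$ for every $\varepsilon>0$. With $\lambda=\tau/(1+\tau)$, this gives
$$p(x_0)\in\cl\big((1-\lambda)S+\lambda Q\big)\subseteq S+(\{0\}\times\lambda K_i).$$
The last set is closed, being the sum of a weakly closed set and a weakly compact one. Since $0\notin K_i$, this contradicts $z(x_0)\in\Min f_K(x_0)$.\qed
\end{proof}

\end{document}
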